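\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tL}{\tilde L}
\newcommand{\tA}{\tilde A}
\newcommand{\kb}{\overline{k}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\ld}{\mathit{ld}}
\newcommand{\fl}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}

\title{How far can an operator be split?\\
Undecidability results for stratification by mimicking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic splitting theory of Vennekens, Gilis and Denecker offers two ways of splitting an operator: it may be stratifiable itself, or it may be \emph{mimicked} by a stratifiable operator on another lattice. We ask how small the strata can be made in the second way, and show that no algorithm can tell, even for finite propositional normal logic programs. For every $d\geq 2$, consider the programs whose largest set of mutually dependent atoms has size $d$. Those whose Fitting operator is mimicked by that of a program with one-atom strata are recursively inseparable from those for which no improvement on $d$ is possible. For every fixed $b\geq 2$, it is also undecidable whether an approximation on a finite lattice is mimicked by a stratifiable approximation whose strata have at most $b$ elements. This last problem becomes decidable if the mimicking map must preserve all least upper bounds.
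\end{abstract}

\section{Introduction}

Whether a system has a layered structure often depends on how its states are written down. A counter which runs through a thousand states in a circle shows no layers at all. If each state is written as three decimal digits, however, the units evolve on their own, the tens need to consult only the units, and the hundreds only the other two digits. The counter has been split by a change of description.

In this paper, we study such changes of description for logics with a fixpoint semantics. \citet{VGD} call an operator on a product lattice \emph{stratifiable} if its value in each stratum depends only on that stratum and the lower ones. They show that the Kripke-Kleene, stable and well-founded fixpoints of a stratifiable approximation can be built one stratum at a time. With auto-epistemic logic in mind, they also allow an operator to be replaced by a stratifiable operator on another lattice which \emph{mimics} it. We will call this an \emph{indirect splitting}.

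Nothing in the definition restricts it to auto-epistemic logic. In particular, a logic program can sometimes be split indirectly into smaller parts than its dependency graph allows. It is therefore natural to ask how small these parts can be made. On the theoretical side, this is the question of how much of the recursion in a program belongs to its operator, and how much to the choice of atoms. On the practical side, the gain from splitting depends on the size of the strata, so one would like a procedure which finds the best indirect splitting, or at least recognizes that the dependency graph cannot be improved upon.

We show that there is no such procedure. This may come as a surprise, since the programs are finite and propositional, and all their models can simply be listed. Moreover, stratifiable operators resemble the cascades of automata theory, where the theorem of \citet{KR} gives an effective test for decomposability into two-state identity-reset components. The difference lies in the order. An approximation has to be monotone, and \citet{Kup} has shown that a similar requirement makes definability in first-order logic undecidable for regular languages. We build on an idea from his proof, as explained in Section~\ref{related}.

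Our method is to construct, from a set of Wang tiles and a number $d\geq 2$, a program in which $d$ atoms depend on each other and all other atoms form strata of their own. The argument then has two parts:
\begin{itemize}
\item If the tiles admit a periodic tiling, every program which mimics this one has at least $d$ mutually dependent atoms, however many strata it uses.
\item If the tiles admit no tiling, the program is mimicked by one in which every stratum is a single atom.
\end{itemize}
The result concerns operators, and not the cost of computing models. Indeed, the programs we construct have no recursion through negation.

The paper is organized as follows. Section~\ref{prel} recalls the necessary concepts. Section~\ref{alg} contains our algebraic results: a reduction to finitely many strata, a decidable special case, and a criterion which forces large strata. In Section~\ref{lp}, we turn to logic programming, prove the undecidability theorems and discuss related work.

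\section{Preliminaries}\label{prel}

The concepts in this section are taken from \citet{DMT} and \citet{VGD}.

\subsection{Lattices and stratifiable operators}

Let $(L_i)_{i\in I}$ be complete lattices, indexed by a set with a well-founded partial order $\preceq$. Their \emph{product lattice} is ordered coordinatewise, and the $L_i$ are its \emph{strata}. An operator $O$ on it is \emph{stratifiable} if $O(x)(i)$ depends only on the values $x(j)$ with $j\preceq i$. Suppose that $I=\{1,\dots,m\}$ and that $O$ is monotone and stratifiable. If $x\leq y$ holds on the first $i$ strata, then so does $O(x)\leq O(y)$, as can be seen by replacing all other coordinates by $\bot$.

An element of a subset of a lattice is \emph{central} if it is comparable to all elements of this subset. An \emph{antichain} is a set of pairwise incomparable elements. A function $k$ between complete lattices is \emph{chain-continuous} if it preserves the least upper bounds and greatest lower bounds of non-empty chains. This implies monotonicity, and on finite lattices it is equivalent to it. The sets $k^{-1}(x)$ are the \emph{fibres} of $k$.

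\subsection{Approximations and mimicking}

An \emph{approximation} over a complete lattice $L$ is an operator $A=(A^1,A^2)$ on $L^2$, such that $A^1$ is monotone in its first argument and anti-monotone in its second, while $A^2$ is anti-monotone in its first argument and monotone in its second. Over a product lattice, $A$ is stratifiable if $A^1(x,y)(i)$ and $A^2(x,y)(i)$ depend only on the values $x(j)$ and $y(j)$ with $j\preceq i$.

Let $A$ and $\tA$ be approximations over $L$ and $\tL$. For $k:\tL\to L$, write $\kb(x,y)=(k(x),k(y))$. We say that $\tA$ \emph{mimics} $A$ through $k$ if
\[
\kb\circ\tA=A\circ\kb\qquad\text{and}\qquad A(L^2)\subseteq\kb(\tL^2).
\]
The lattice $\tL$ is \emph{$k$-similar} to $L$ if $k$ is chain-continuous and each of its non-empty fibres has a central element. These are the conditions under which \citet[Section~3.4]{VGD} obtain the various kinds of fixpoints of $A$ from those of $\tA$.

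\subsection{Logic programs}

All our programs are finite, propositional and normal. For a program $P$ with alphabet $\Sigma$ and $X,Y\subseteq\Sigma$, let $U_P(X,Y)$ be the set of heads of those rules whose positive body atoms are in $X$ and whose negated body atoms are outside $Y$. The \emph{Fitting operator} $\T_P(X,Y)=(U_P(X,Y),U_P(Y,X))$ is an approximation over $2^\Sigma$.

The dependency graph of $P$ has an arc from each atom in the body of a rule, negated or not, to the head of that rule. If $(\Sigma_i)_{i\in I}$ are its strongly connected components, ordered by reachability, then $\T_P$ is stratifiable with strata $2^{\Sigma_i}$. We call the largest of the numbers $|\Sigma_i|$ the \emph{width} of $P$.

\section{Indirect splittings}\label{alg}

Throughout this section, $A$ is an approximation over a finite lattice $L$.

\subsection{Bounded splittings}

We will prove our lower bounds without using central elements, so it is convenient to have two notions.

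\begin{definition}
A \emph{weak splitting} of $A$ consists of a product lattice $\tL$, a stratifiable approximation $\tA$ over $\tL$, and a chain-continuous $k:\tL\to L$ through which $\tA$ mimics $A$. It is an \emph{indirect splitting} if $\tL$ is moreover $k$-similar to $L$. It is \emph{$b$-bounded} if every stratum of $\tL$ has at most $b$ elements.

The \emph{indirect width} of a program $P$ is the least width of a program $Q$ such that $\T_Q$, together with some $k$, is an indirect splitting of $\T_P$.
\end{definition}

The indirect width is at most the width, and it can be smaller. For instance, the program $\{p\leftarrow p.\ \ p\leftarrow q.\ \ q\leftarrow p.\ \ q\leftarrow q.\}$ has width $2$, but is mimicked by $\{r\leftarrow r.\}$ through $k(\emptyset)=\emptyset$ and $k(\{r\})=\{p,q\}$. The next observation gives a first obstacle to such improvements.

\begin{proposition}\label{chains}
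On a finite product of finite chains, every periodic point of a monotone stratifiable operator is a fixpoint.
\end{proposition}
\begin{proof}
Suppose that the strata below $i$ are constant along a cycle of the operator. The successive values in stratum $i$ then arise by iterating a single monotone function on a chain. They form a monotone periodic sequence, which must be constant. The result follows by induction.
\end{proof}

Consequently, $\{p\leftarrow q.\ \ q\leftarrow p.\}$ has indirect width $2$. Indeed, with one-atom strata every orbit of $\tA^1(\cdot,\bot)$ would reach a fixpoint, whereas the image under $k$ of some orbit has to alternate between $\{p\}$ and $\{q\}$.

We now show that nothing is gained by using infinitely many strata.

\begin{proposition}\label{finite}
If $A$ has a $b$-bounded weak (respectively, indirect) splitting, then it has one with an index set $\{1,\dots,m\}$, whose strata are among the original ones. If the original map preserves all least upper bounds, so does the new one.
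\end{proposition}
\begin{proof}
For $x\in\tL$ and $J\subseteq I$, let $x_J$ agree with $x$ on $J$ and be $\bot$ elsewhere. An infinite $J$ is the union of a chain of subsets of smaller cardinality. Since $k$ is chain-continuous and $L$ is finite, $k(x_J)=k(x_{J'})$ for one of these subsets $J'$. By induction on cardinality, $k(x)=k(x_J)$ for some finite $J$. The same holds with $\top$ in place of $\bot$. By monotonicity, $k$ is therefore constant on the set of all elements which agree with $x$ on a certain finite set of indices. These sets form an open cover of the compact space $\tL$. Hence $k$ depends only on the coordinates in one finite set $J$.

Now keep only the strata in $J$, and evaluate $k$ and $\tA$ by filling in $\bot$ for the others. This gives a weak splitting, which is stratifiable for any linear extension of the order on $J$. The fibres of the new map are the projections of the old fibres, and central elements project to central elements. The last claim is immediate.
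\end{proof}

\subsection{Splittings which preserve least upper bounds}

Proposition~\ref{finite} shows that a $b$-bounded splitting, if there is one, can be found by exhaustive search. The difficulty is to know when to stop. This can be overcome if $k$ preserves all least upper bounds, as the map $\kappa$ used by \citet{VGD} for auto-epistemic logic does. Each non-empty fibre of such a map has a greatest element.

\begin{theorem}\label{decidable}
Given $b$ and an approximation $A$ over a finite lattice, it is decidable whether $A$ has a $b$-bounded indirect splitting in which $k$ preserves all least upper bounds.
\end{theorem}
\begin{proof}
We may take $I=\{1,\dots,m\}$. The maps in question are those of the form $k(x)=\bigvee_i k_i(x(i))$, where each $k_i:L_i\to L$ preserves all least upper bounds. They are thus described by words $(L_1,k_1)\cdots(L_m,k_m)$ over a finite alphabet, if we take the lattices $L_i$ up to isomorphism.

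Fix such a word. For $z\in L$, let $k_i^*(z)$ be the greatest $c\in L_i$ with $k_i(c)\leq z$. Let $x^{i\downarrow}$ and $x^{i\uparrow}$ result from $x$ by replacing the coordinates above $i$ by $\bot$ and $\top$, respectively. Define
\begin{align*}
B^1(x,y)(i)&=k_i^*\big(A^1(k(x^{i\downarrow}),k(y^{i\uparrow}))\big),\\
B^2(x,y)(i)&=k_i^*\big(A^2(k(x^{i\uparrow}),k(y^{i\downarrow}))\big).
\end{align*}
Then $B$ is a stratifiable approximation, and $k(B^j(x,y))\leq A^j(k(x),k(y))$ for $j=1,2$. If a stratifiable $\tA$ mimics $A$ through $k$, then
\[
k_i\big(\tA^1(x,y)(i)\big)=k_i\big(\tA^1(x^{i\downarrow},y^{i\uparrow})(i)\big)\leq A^1(k(x^{i\downarrow}),k(y^{i\uparrow})).
\]
Hence $\tA^1\leq B^1$, and similarly $\tA^2\leq B^2$. It follows that $B$ mimics $A$ as well.

So a word describes a splitting iff its $B$ mimics $A$. This property can be expressed, effectively, in monadic second-order logic over words. Indeed, an element of $\tL$ is given by $b$ sets of positions, and a least upper bound in the finite lattice $L$ is determined by which values occur. Satisfiability in this logic is decidable \citep{Buchi}.
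\end{proof}

\subsection{Operators which force large strata}\label{criterion}

In this section, we develop a lower bound which is independent of the number of strata. Fix $b\geq 2$ and a set $W$ with $w\geq 2$ elements, and put
\[
s=2b^w+1.
\]
For $n>2s$, let $H_n$ be the directed graph on $W\times\Z_n$ with an arc $(u,i)\to(u',i')$ whenever $u\neq u'$ and $i'-i\in\{1,\dots,s\}$. We use its vertices as letters. An \emph{arc word} is a pair $(v_1,v_2)$ of words of equal length, such that there is an arc from each letter of $v_1$ to the corresponding letter of $v_2$. Every word is the first component of some arc word and the second component of another. If words act on a set $\Omega$, then arc words act on $\Omega^2$.

We need two preparatory results. The first says that many pairs of states can be steered to one and the same pair.

\begin{proposition}\label{steer}
Let words act on a finite set $\Omega$, in such a way that every state is reachable from every other, and let $\omega\in\Omega$. Suppose that $w\geq 3$, or that no word permutes a subset of $\Omega$ non-trivially. Then there is a non-empty arc word $(\varepsilon_1,\varepsilon_2)$, such that from each pair $(\omega v_1,\omega v_2)$ with $|v_1|=|v_2|$, some arc word leads to $(\omega\varepsilon_1,\omega\varepsilon_2)$.
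\end{proposition}
\begin{proof}
Choose a non-empty arc word $\varepsilon=(\varepsilon_1,\varepsilon_2)$ which minimizes $|\Omega\varepsilon_1|+|\Omega\varepsilon_2|$. For every word $v$, we have $\Omega\varepsilon_jv\varepsilon_j\subseteq\Omega\varepsilon_j$. Completing $v$ to an arc word, we see from minimality that equality holds. So $v\varepsilon_j$ induces a permutation $g_j(v)$ of $\Omega\varepsilon_j$. The set
\[
R=\{(g_1(v_1),g_2(v_2))\mid (v_1,v_2)\text{ is an arc word}\}
\]
is closed under composition, because $g_j(v)g_j(v')=g_j(v\varepsilon_jv')$. It is therefore a finite group. Say that $v_1$ is \emph{linked} to $v_2$ if $(g_1(v_1),g_2(v_2))\in R$.

We claim that any two words of equal length are linked. Under the second hypothesis this is clear, since all $g_j(v)$ are identities. So let $w\geq3$. Because $R$ is a group, two words which are linked to a common word are linked to exactly the same words. Suppose that two words differ in a single letter, which is $(u,i)$ in the first and $(u',i)$ or $(u',i+1)$ in the second. Both letters have an arc to $(u'',i+2)$, for $u''\notin\{u,u'\}$, so the two words are linked to a common word. Such changes connect all words of a given length. As each word is the second component of an arc word, the claim follows.

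Choose words $r_j$ with $\omega\varepsilon_jr_j=\omega$. Replacing the loops $\varepsilon_jr_j$ by suitable powers, we may assume $|r_1|=|r_2|$. If $|v_1|=|v_2|$, then $(g_1(r_1v_1),g_2(r_2v_2))$ belongs to $R$ and maps $(\omega\varepsilon_1,\omega\varepsilon_2)$ to $(\omega v_1\varepsilon_1,\omega v_2\varepsilon_2)$. Its inverse is given by some arc word $v'$. The arc word $\varepsilon v'\varepsilon$ is then as required.
\end{proof}

The second result provides a graph which is hard to colour, but whose arcs can be steered one at a time.

\begin{proposition}\label{flex}
There is a finite directed graph $\Gamma$, which has no proper colouring with $b^w$ colours, with the following property. For each arc and each $j\in\{1,\dots,s\}$, there is an integer function $\psi$ on the vertices which increases by $j$ along this arc, and by an amount in $\{1,\dots,s\}$ along every arc.
\end{proposition}
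\begin{proof}
There are finite graphs whose girth and chromatic number are both arbitrarily large \citep{Erdos}. By deleting vertices, we obtain one with girth greater than $s$ and chromatic number exactly $b^w+1$. Take a proper colouring $\varphi$ with colours $0,\dots,b^w$ and direct each edge towards its higher colour.

Given $\gamma\to\gamma'$ and $j$, put $c=j-2(\varphi(\gamma')-\varphi(\gamma))$, so that $|c|<s$. Let $\mathit{dist}$ be the distance to $\gamma'$ in the undirected graph from which this one edge has been removed. Then $\mathit{dist}(\gamma)\geq s$. Define
\[
\psi=2\varphi+\operatorname{sgn}(c)\max(0,|c|-\mathit{dist}).
\]
This function increases by $j$ along the given arc. Along any other arc, $2\varphi$ increases by an amount between $2$ and $2b^w$, and the second term changes by at most $1$.
\end{proof}

We can now prove the criterion. Informally, it considers a system which can follow each of two tracks, and which stays on the first when it is offered both at once.

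\begin{theorem}\label{force}
Let $\tL=L_1\times\dots\times L_m$, where each $L_i$ has at most $b$ elements. Suppose that we are given:
\begin{enumerate}
\item for each vertex $\xi$ of $H_n$, a non-empty set $Z_\xi\subseteq\tL$, such that for an arc $\xi\to\zeta$, no element of $Z_\zeta$ is less than or equal to an element of $Z_\xi$;
\item for all vertices $\xi,\xi'$, a monotone stratifiable operator $O_{\xi\xi'}$ which maps $Z_\xi$ into $Z_{\xi'}$;
\item for all arcs $\xi\to\zeta$ and $\xi'\to\zeta'$, an operator which maps $Z_\xi$ into $Z_{\xi'}$ and is pointwise greater than or equal to both $O_{\xi\xi'}$ and $O_{\zeta\zeta'}$.
\end{enumerate}
Then some $L_i$ has an antichain of $w$ elements.
\end{theorem}
\begin{proof}
Suppose not. Let a letter $\xi'$ act on the pairs $(\xi,x)$ with $x\in Z_\xi$ by $(\xi,x)\mapsto(\xi',O_{\xi\xi'}(x))$. Let $\Omega$ be a minimal non-empty set of such pairs which is closed under this action, and fix $\omega\in\Omega$. Every state of $\Omega$ is reachable from every other.

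If a non-empty word permutes a subset of $\Omega$, then all states in this subset have the same first component, and the word acts on them by a single monotone stratifiable operator. When $w=2$, the strata are chains, so the permutation is trivial by Proposition~\ref{chains}. Hence Proposition~\ref{steer} applies for every $w$. Let $\mathcal C$ be the set of pairs reachable from $(\omega\varepsilon_1,\omega\varepsilon_2)$ by arc words. Any pair in $\mathcal C$ can be led to any other by an arc word, and each has the form $((\xi,x),(\zeta,y))$ with $\xi\to\zeta$.

We first show that, for each $i$, the set $\mathcal C$ contains such a pair with $x(i)\geq y(i)$. Consider the graph of \emph{tokens} $W\times\Gamma$, with an arc $(u,\gamma)\to(u',\gamma')$ whenever $u\neq u'$ and $\gamma\to\gamma'$. Any given arc of this graph is mapped to any given arc of $H_n$ by some homomorphism. To obtain one, apply a permutation of $W$ to the first component, and a function $\psi$ from Proposition~\ref{flex}, shifted by a constant and reduced modulo $n$, to the second.

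Put every token in state $\omega$. A homomorphism can be used as a move, in which each token reads the letter assigned to it. By a sequence of moves, we can make the two ends of a chosen arc read any arc word, while the ends of every other arc also read an arc word. So we can bring the pairs of states at the ends of the arcs into $\mathcal C$, one arc after the other, and no pair leaves $\mathcal C$ again. Let $x_{u,\gamma}\in\tL$ be the second component of the final state of the token $(u,\gamma)$.

Now colour $\gamma$ by the tuple $(x_{u,\gamma}(i))_{u\in W}$. There are at most $b^w$ colours, so the ends of some arc $\gamma\to\gamma'$ get the same colour. Because $L_i$ has no antichain of $w$ elements, there are $u\neq u'$ with
\[
x_{u,\gamma}(i)\geq x_{u',\gamma}(i)=x_{u',\gamma'}(i).
\]
The arc $(u,\gamma)\to(u',\gamma')$ provides the required pair.

Finally, start from any pair $((\xi,x),(\zeta,y))\in\mathcal C$ and follow an arc word which visits such pairs for $i=1,\dots,m$, in this order. Along the way, maintain a third element $z$, which is initially $x$ and is updated by the operators of condition~3. At all times, $z\geq x$ and $z\in Z_\xi$, for the current $x$ and $\xi$. Moreover, once $z\geq y$ holds on the first $i$ strata, it continues to do so. At the visit for $i$, we get $z(i)\geq x(i)\geq y(i)$. By induction, we end with $z\geq y$, where $z\in Z_\xi$, $y\in Z_\zeta$ and $\xi\to\zeta$. This contradicts condition~1.
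\end{proof}

\section{Application to logic programming}\label{lp}

Fix $d\geq 2$ and $b\geq2$. Let $C$ be a set of $d$ atoms, called the \emph{core}, and let $W$ be the set of its subsets of size $\lfloor d/2\rfloor$. Thus $w=\binom{d}{\lfloor d/2\rfloor}\geq2$. Distinct members of $W$ are incomparable, and none of them is $\emptyset$ or $C$. As before, $s=2b^w+1$.

\subsection{Tiles and bands}

A \emph{tile set} is a finite non-empty set of unit squares with coloured sides. In a \emph{tiling}, translates of these squares are placed on the grid so that adjacent sides have equal colours. A tiling of the plane is \emph{periodic} if it is invariant under a non-zero horizontal and a non-zero vertical translation. Two disjoint sets are \emph{recursively inseparable} if no decidable set contains the first and is disjoint from the second. We rely on the following result.

\begin{theorem}[\citealp{GK}]\label{gk}
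The tile sets which admit no tiling of the plane are recursively inseparable from those which admit a periodic tiling.
\end{theorem}

Let $\tau$ be a tile set. A \emph{column} is a vertically matching stack $T=(T_0,\dots,T_s)$ of tiles, listed from bottom to top. We write $\mathit{left}(T)$ and $\mathit{right}(T)$ for its two tuples of $s+1$ side colours. A \emph{phase} is an element of $W\times\Z_{2s+1}$. For phases, we write $(u,i)\lhd(u',i')$ if $u\neq u'$ and $i'-i$ is congruent to some $j\in\{1,\dots,s\}$. This $j$ is called the \emph{offset}. The relation $\lhd$ is asymmetric.

We define a finite directed multigraph $(V,E)$. Its vertices are the phases $g$, which we call \emph{hubs}, and the triples $(g,c,c')$, where $c$ and $c'$ are tuples of $s+1$ colours. In both cases, $g$ is the phase of the vertex. There are three kinds of edges:
\begin{itemize}
\item \emph{opening} edges $g\to(g,\mathit{left}(T),\mathit{right}(T))$, labelled by a column $T$;
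\item \emph{inner} edges $(g,c,\mathit{left}(T))\to(g,c,\mathit{right}(T))$, labelled by a column $T$;
\item \emph{closing} edges $(g,c,c)\to g'$, for all phases $g$ and $g'$.
\end{itemize}
The phase of an edge $e$ is that of its source $\src(e)$; its target is denoted by $\tgt(e)$. A \emph{band} is a non-empty path from a hub to a hub, with no hub in between. Its labels form a tiled rectangle of height $s+1$ whose left and right sides match.

For vertices, $x\lhd y$ means that their phases are so related. For edges, $e\lhd f$ means that they are of the same kind, that $\src(e)\lhd\src(f)$ and $\tgt(e)\lhd\tgt(f)$, and, if they have labels $T$ and $T'$ and their offset is $j$, that $T'_i=T_{i+j}$ for $0\leq i\leq s-j$. For paths of equal length, $\lhd$ is understood edge by edge.

A set of vertices, or a set of edges, is \emph{admissible} if it has the form $\{x\}$, or $\{x,y\}$ with $x\lhd y$. In both cases, $x$ is its \emph{leader}, denoted by $\ld(\cdot)$. A set $a\subseteq E$ \emph{fits} a set $S\subseteq V$ if both are admissible and $\src(\ld(a))=\ld(S)$. If $a$ is admissible, then so is $\tgt(a)$, and its leader is $\tgt(\ld(a))$.

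\subsection{The program}

For a vertex $x$ with phase $(u,i)$, let $m(x)=u$. Enumerate $E$ as $e^1,\dots,e^r$. The program $P$ has the alphabet $\{z\}\cup E\cup V\cup C$. It contains the rules
\[
z\leftarrow z.\qquad e^1\leftarrow\lnot z.\qquad e^{i+1}\leftarrow e^i.\qquad \tgt(e)\leftarrow\lnot e.
\]
for $1\leq i<r$ and $e\in E$, together with the following rules for each $q\in C$. A set in a body stands for all its atoms, and $\lnot a$ stands for all $\lnot e$ with $e\in a$.
\begin{align}
q&\leftarrow\lnot e,\ \src(e),\ m(\src(e)). &&\text{for $e\in E$ with $q\in m(\tgt(e))$}\label{r1}\\
q&\leftarrow C.\label{r2}\\
q&\leftarrow S. &&\text{for non-empty, non-admissible $S\subseteq V$}\label{r3}\\
q&\leftarrow\lnot a. &&\text{for non-empty, non-admissible $a\subseteq E$}\label{r4}\\
q&\leftarrow x,\ y,\ m(y). &&\text{for vertices $x\lhd y$}\label{r5}\\
q&\leftarrow\lnot e,\ \lnot f,\ \src(f),\ m(\src(f)). &&\text{for edges $e\lhd f$}\label{r6}
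\end{align}
Clearly, $P$ can be computed from $\tau$, $d$ and $b$, and its width is $d$.

It is helpful to view $U_P(X,Y)$ as one step of a machine, which reads the letter $a=E\setminus Y$ in the state given by $S=X\cap V$ and $M=X\cap C$. The new set of vertices is $\tgt(a)$. We denote the new core by $\delta(S,M,a)$; this function is monotone in all three arguments. Rule~\eqref{r1} makes the core follow the leader. The other rules fill the entire core when something irregular happens.

\begin{proposition}\label{delta}
The function $\delta$ has the following properties.
\begin{enumerate}
\item $\delta(S,C,a)=C$.
\item If $a$ fits $S$, then $\delta(S,m(\ld(S)),a)=m(\tgt(\ld(a)))$.
\item If $\delta(S,M,a)\notin\{\emptyset,C\}$, then $a$ fits $S$, $M\notin\{\emptyset,C\}$ and $\delta(S,M,a)=m(\tgt(\ld(a)))$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first property is rule~\eqref{r2}. For the second, note that $x\lhd y$ implies $m(y)\not\subseteq m(x)$, so only the rules~\eqref{r1} for $e=\ld(a)$ apply. In the third case, none of the rules \eqref{r2}--\eqref{r6} applies, while \eqref{r1} applies for some $e$. Hence $M\notin\{\emptyset,C\}$, and $S$ and $a$ are admissible. By \eqref{r6}, any such $e$ is the leader of $a$, and by \eqref{r5}, its source is the leader of $S$.
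\end{proof}

\subsection{Tile sets with a periodic tiling}

To apply Theorem~\ref{force}, we need larger letters to act as larger operators on the mimicking lattice. Since $k$ need not reflect the order, this is not automatic. It is the purpose of the rules for $z$ and the $e^i$.

\begin{theorem}\label{periodic}
If $\tau$ admits a periodic tiling, then every $b$-bounded weak splitting of $\T_P$ has a stratum with an antichain of $w$ elements.
\end{theorem}
\begin{proof}
By Proposition~\ref{finite}, we may assume that the index set is finite and totally ordered. Some values of $U_P$ contain $z$ and some do not. All are values of the monotone map $k$, so $z\in k(\top)$ and $z\notin k(\bot)$.

For $a\subseteq E$, put $x_{r+1}=\bot$ and $x_i=\tA^1(x_{i+1},t_i)$, where $t_i=\top$ if $e^i\in a$ and $t_i=\bot$ otherwise. Let $y_a=x_1$. Then $e^i\in k(y_a)$ iff $e^1\in k(x_i)$ iff $e^i\notin a$, so $E\setminus k(y_a)=a$. Moreover, $a\subseteq a'$ implies $y_a\geq y_{a'}$. The operators $O_a=\tA^1(\cdot,y_a)$ are therefore monotone and stratifiable, satisfy $O_a\leq O_{a'}$ for $a\subseteq a'$, and correspond under $k$ to reading $a$.

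Take a tiling with horizontal and vertical period $n$, where $n$ is a multiple of $2s+1$. For a vertex $\xi=(u,i)$ of $H_n$, let $\bar\xi$ be the hub $(u,i\bmod(2s+1))$, and put
\[
Z_\xi=\{x\in\tL\mid k(x)\cap V\text{ is admissible with leader }\bar\xi,\text{ and }k(x)\cap C=u\}.
\]
This set is non-empty, by Proposition~\ref{delta}(2) applied to a closing edge with target $\bar\xi$. Condition~1 of Theorem~\ref{force} holds because distinct members of $W$ are incomparable. Let $[\xi,\xi']$ be the band from $\bar\xi$ to $\bar\xi'$ whose labels are the first $n$ columns of rows $i,\dots,i+s$ of the tiling. Let $O_{\xi\xi'}$ be the composition of the operators $O_{\{e\}}$ along this band. If $\xi\to\zeta$ and $\xi'\to\zeta'$, then $[\xi,\xi']\lhd[\zeta,\zeta']$, and we compose the operators $O_{\{e,f\}}$ for corresponding edges $e,f$ of these two bands. By Proposition~\ref{delta}(2), these compositions satisfy conditions 2 and~3.
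\end{proof}

\subsection{Tile sets without a tiling}

In this section, we assume that $\tau$ admits no tiling of the plane. By compactness, there is an $N\geq2$ such that no $N\times N$ square can be tiled. Given a band, repeat its labels periodically and keep the first $N$ columns. The \emph{rank} of the band is the largest number of rows by which this rectangle can be extended upwards. It lies in $\{0,\dots,N\}$, and it is determined by the sequence of labels truncated to length at most $N$.

\begin{proposition}\label{rank}
If $\rho\lhd\pi$ are bands, then the rank of $\rho$ is greater than that of $\pi$.
\end{proposition}
\begin{proof}
Let $j$ be the offset. When the rectangle of $\pi$ is raised by $j$ rows, it overlaps that of $\rho$ in at least one row, and the two agree on the overlap. So an extension of the former by $h$ rows gives an extension of the latter by $h+j$ rows.
\end{proof}

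The core of $P$ serves to tell the path which is being followed from a second path running beside it. We will use ranks to do the same without mutual recursion.

\subsubsection{Monitors}

A \emph{monitor} is a finite list $\Phi$ of new atoms, called \emph{flags}, each with an \emph{update}. An update is a monotone Boolean function of the letter $a$, the old set of vertices $S$, and the old values of the flags up to and including the flag itself. A \emph{configuration} is a pair $(S,F)$ with $S\subseteq V$ and $F\subseteq\Phi$. Reading $a$ turns it into $(S,F)\cdot a=(\tgt(a),F')$, where $F'$ is given by the updates.

In writing updates, we mark old values by a superscript minus. We also use new values of earlier flags, as abbreviations for their updates. An edge is \emph{live} if it belongs to $a$ and its source belongs to the old $S$. The following tests are monotone:
\begin{itemize}
\item $\fl{open}(g,T)$ and $\fl{inner}(g,T)$: some live edge of this kind has phase $g$ and label $T$;
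\item $\fl{close}(g,g')$: some live closing edge has phase $g$ and target $g'$;
\item $\fl{move}(g)$: some live edge which is not closing has phase $g$;
\item $\fl{mid}$: some edge of $a$ is not closing.
\end{itemize}
A \emph{signal} is a family $\sigma=(\sigma_g)$ of flags, indexed by the phases, such that the new value of $\sigma_g$ can be true only if some live closing edge has target $g$. An example is the signal $\one$, with updates $\one_{g'}=\bigvee_g\fl{close}(g,g')$.

Two kinds of computations will matter. Both consist of at least one step and start from a configuration $(S_0,F_0)$, where $S_0$ is admissible and $F_0$ is \emph{arbitrary}. In both, $\rho=e_1\cdots e_l$ is a path which starts at $\ld(S_0)$.
\begin{itemize}
\item In a \emph{single run}, $|S_0|=2$ and the letters are $\{e_1\},\dots,\{e_l\}$.
\item In a \emph{double run}, the letters are $\{e_1,f_1\},\dots,\{e_l,f_l\}$, where $\pi=f_1\cdots f_l$ is a path which starts outside $S_0$ and satisfies $\rho\lhd\pi$.
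\end{itemize}
All edges of these runs are live, except for $f_1$. Our goal is a monitor which accepts $\rho$ in every single run and rejects $\pi$ in every double run.

\subsubsection{Tracing a path}

Let $t_1<t_2<\cdots$ be the steps of a run at which $e_t$ is closing. For a path $\theta\in\{\rho,\pi\}$ of the run and a signal $\sigma$, let $\sigma(\theta,n)$ be the value of $\sigma_g$ after step $t_n$, where $g$ is the hub which $\theta$ has then reached. For $n\leq n'$, let $\theta[n,n']$ be the word formed by the ranks of the $n'-n$ bands of $\theta$ between steps $t_n$ and $t_{n'}$.

\begin{definition}
A non-empty language $K\subseteq\{0,\dots,N\}^*$ is \emph{traceable} if every monitor with a signal $\sigma$ can be extended to one with a signal $\sigma;K$, such that:
\begin{itemize}
\item[(C)] in a single run, if $\sigma(\rho,n)$ holds and $\rho[n,n']\in K$, then $(\sigma;K)(\rho,n')$ holds;
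\item[(S)] in a double run, if $(\sigma;K)(\theta,n')$ holds, then either there is an $n\leq n'$ with $\sigma(\theta,n)$ and $\theta[n,n']\in K$, or $\theta=\rho$ and $\rho[1,n']$ is a suffix of a word in $K$.
\end{itemize}
\end{definition}

The second alternative in (S) allows for the arbitrary initial flags. These may credit $\rho$ with a past which it never had, but they cannot do so for $\pi$.

\begin{proposition}\label{basic}
The language consisting of the empty word is traceable, and so is $\{h\}$ for each rank $h$. Unions and concatenations of two traceable languages are traceable.
\end{proposition}
\begin{proof}
For the empty word, take $\sigma$ itself. For a union, take the disjunction of the two signals. For $KK'$, take $(\sigma;K);K'$; here (S) follows because every suffix of a word of $K'$, and every suffix of a word of $K$ followed by a word of $K'$, is a suffix of a word of $KK'$.

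For $\{h\}$, introduce flags $\fl{seen}_{g,v}$ for all sequences $v$ of $1$ to $N$ columns, in order of length:
\begin{align*}
\fl{seen}_{g,T}&=\sigma_g^-\land\fl{open}(g,T),\\
\fl{seen}_{g,vT}&=\fl{seen}_{g,v}^-\land\fl{inner}(g,T)&&\text{if }1<|vT|<N,\\
\fl{seen}_{g,vT}&=\big(\fl{seen}_{g,v}^-\land\fl{inner}(g,T)\big)\lor\Big(\fl{seen}_{g,vT}^-\land\bigvee\nolimits_{T'}\fl{inner}(g,T')\Big)&&\text{if }|vT|=N.
\end{align*}
Let $(\sigma;\{h\})_{g'}$ be the disjunction of $\fl{seen}^-_{g,v}\land\fl{close}(g,g')$, over all $g$ and all truncated label sequences $v$ of bands of rank $h$.

The phase of a path does not change until a closing edge is read, and the two paths of a double run always have different phases. Hence, for $n\geq2$, $(\sigma;\{h\})(\theta,n)$ holds iff $\sigma(\theta,n-1)$ holds and $\theta[n-1,n]=h$. For $n=1$, we only need to show that $(\sigma;\{h\})(\pi,1)$ is false. If $t_1=1$, this is because $f_1$ is not live. If $t_1>1$, then for the same reason all flags $\fl{seen}_{g,v}$ for the phase $g$ of $\pi$ are false after the first step. They remain false, since no further opening edge is read before step $t_1$.
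\end{proof}

The next proposition is the key step. It rests on the fact that two parallel paths cannot both stay within an interval of ranks while one of them visits both ends of this interval.

\begin{proposition}\label{star}
For each interval $J=\{i,\dots,j\}$ of ranks, $J^*$ is traceable.
\end{proposition}
\begin{proof}
We use induction on $|J|$; the empty interval is covered by Proposition~\ref{basic}. Put
\[
B=\{i+1,\dots,j\}^*\,\{i,\dots,j-1\}^*,
\]
and let $D=i\,\{i,\dots,j-1\}^*\,j$ if $i<j$, and $D=\{i\}$ if $i=j$. The languages $B$, $D$ and $J$ are traceable subsets of $J^*$. Every word of $D$ contains both $i$ and $j$. Every word of $J^*$ without a factor in $D$ belongs to $B$: for $i=j$ it is empty, and for $i<j$ it has no $i$ before a $j$. We add a flag $\alpha$ and the required signal:
\begin{align*}
\alpha&=\bigvee\nolimits_g(\sigma;BD)_g\ \lor\ \Big(\alpha^-\land\big(\fl{mid}\lor\bigvee\nolimits_g(\one;DBJ)_g\big)\Big),\\
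(\sigma;J^*)_g&=(\sigma;B)_g\lor\big(\alpha\land(\one;DB)_g\big).
\end{align*}

To prove (C), suppose that $\sigma(\rho,n)$ holds and that $v=\rho[n,n']\in J^*$. If $v$ has no factor in $D$, then $v\in B$ and we are done. Otherwise, the shortest prefix of $v$ with such a factor belongs to $BD$, and makes $\alpha$ true. Every prefix with a factor in $D$ has a suffix in $DB$, as can be seen by choosing a factor which ends last. So each longer prefix has a suffix in $DBJ$, and $\alpha$ remains true up to step $t_{n'}$. At that step, $(\one;DB)(\rho,n')$ holds as well.

To prove (S), consider a double run. Call $\theta$ \emph{full} at $n$ if $\theta[1,n]$ has a suffix in $DJ^*$, or if $\theta=\rho$ and $\rho[1,n]\in J^*$. The two paths cannot both be full at $n$. Indeed, suppose they are, and let $v\in DJ^*$ be a suffix of $\pi[1,n]$. Where $v$ has the letter $j$, the rank of $\rho$ exceeds $j$, by Proposition~\ref{rank}. So $\rho$ must be full because of a shorter suffix in $DJ^*$. Where this suffix has the letter $i$, the rank of $\pi$ is less than $i$, which contradicts $v\in J^*$.

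Call $\theta$ \emph{justified} at $n$ if the conclusion of (S) holds for $K=J^*$ and $n'=n$. We claim that if $\alpha$ is true after step $t_n$, then some path is both full and justified at $n$. If the first disjunct of the update is true, then $(\sigma;BD)(\theta,n)$ holds for one of the paths, and the claim follows from (S) for $BD$. Otherwise, $(\one;DBJ)(\theta,n)$ holds for some $\theta$, which is therefore full at $n$. If $n=1$, then $\theta=\rho$, which is justified at $1$. If $n>1$, then (S) for $DBJ$ also shows that $\theta$ is full at $n-1$ and that $\theta[n-1,n]\in J$. Since $\alpha$ can become true only at a closing step, it was true after step $t_{n-1}$. By induction, and because only one path is full at $n-1$, the path $\theta$ is justified at $n-1$. Hence it is justified at $n$, which proves the claim.

Now suppose that $(\sigma;J^*)(\theta,n)$ holds. If $(\sigma;B)(\theta,n)$ holds, then $\theta$ is justified at $n$. Otherwise, $\alpha$ is true and $\theta$ is full at $n$, so $\theta$ is the path provided by the claim.
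\end{proof}

\begin{proposition}\label{monitor}
There is a monitor with flags $\fl{out}_g$, such that $\fl{out}_g$ is true at the end of every single run in which $\rho$ ends in phase $g$, and false at the end of every double run in which $\pi$ ends in phase $g$.
\end{proposition}
\begin{proof}
Let $\lambda_g$ be the monotone condition that $S$ contains vertices $x\lhd y$, where $x$ has phase $g$. If $\beta$ is $\lambda$ or a signal, we carry it through the current band by means of flags
\[
\hat\beta_g=(\beta_g^-\lor\hat\beta_g^-)\land\fl{move}(g).
\]
Now define
\[
\sigma_{g'}=\bigvee\nolimits_g\big((\lambda_g^-\lor\hat\lambda_g^-)\land\fl{close}(g,g')\big),\qquad
\nu=\sigma;\{0,\dots,N\}^*,\qquad
\fl{out}_g=\hat\lambda_g\lor\nu_g\lor\hat\nu_g.
\]

In a single run, $\lambda$ initially holds for the phase of $\rho$. So $\hat\lambda$ holds for this phase until the first closing step, and then $\sigma(\rho,1)$ holds. By (C), $\nu(\rho,n)$ holds for all $n$, and $\hat\nu$ holds for the phase of $\rho$ at all later steps which are not closing.

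In a double run, $\hat\lambda$ is false for the phase of $\pi$ after every step. Indeed, $\fl{move}$ is false for this phase at the first step and at all closing steps, while $\lambda$ is false for it after every step. As $f_1$ is not live, it follows that $\sigma(\pi,n)$ is false for all $n$. By (S), so is $\nu(\pi,n)$. Being a signal, $\nu$ is also false after all steps which are not closing. The argument given for $\hat\lambda$ now applies to $\hat\nu$.
\end{proof}

\subsubsection{The mimicking program}

It remains to turn this monitor into an indirect splitting. For this, $k$ has to be defined on all configurations, including those which occur in no run, and its fibres must have central elements.

Call $(S,F)$ \emph{good} if some single run ends in a configuration $(S,F')$ with $F'\subseteq F$. Call it \emph{safe} if some double run ends in a configuration $(S,F')$ with $F\subseteq F'$. In the first case $|S|=1$, and in the second $|S|=2$. A configuration is \emph{proper} if it is good or safe. We define
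\[
\mu(S,F)=\begin{cases}
m(\ld(S))&\text{if $(S,F)$ is proper,}\\
\emptyset&\text{if it is not proper and $|S|\leq1$,}\\
C&\text{if it is not proper and $|S|\geq2$.}
\end{cases}
\]

\begin{proposition}\label{proper}
Proper configurations have the following properties.
\begin{enumerate}
\item If $(S,F)$ is proper and $a$ fits $S$, then $(S,F)\cdot a$ is proper.
\item For each admissible $a\subseteq E$, there is a proper configuration $(\tgt(a),F)$.
\item The function $\mu$ is monotone.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $a=\{e\}$. If $|S|=2$, the step is itself a single run. If $|S|=1$, we extend the single run which shows $(S,F)$ to be good, and use the monotonicity of the updates. Now let $a=\{e,f\}$ with $e\lhd f$. If $\src(f)\notin S$, the step is itself a double run. Otherwise $S=\{\src(e),\src(f)\}$, and we extend the double run which shows $(S,F)$ to be safe.

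(2) Let $e=\ld(a)$. If $|a|=2$, reading $a$ from $S_0=\{\src(e)\}$ is a double run. If $|a|=1$, choose a hub $y$ with $\src(e)\lhd y$. Reading $a$ from $S_0=\{\src(e),y\}$ is then a single run.

(3) Let $S\subseteq S'$ and $F\subseteq F'$. We may assume that $\mu(S,F)\neq\emptyset$ and $\mu(S',F')\neq C$. If $|S'|\leq1$, then $S=S'$ and both configurations are good. Otherwise, $(S',F')$ is safe. If $S=S'$, then $(S,F)$ is safe as well. The remaining case is that $S=\{y\}$ and $(S,F)$ is good. By Proposition~\ref{monitor}, $\fl{out}_g\in F\subseteq F'$ for the phase $g$ of $y$. By the same proposition, $y$ must then be the leader of $S'$. In each case, the two values of $\mu$ are equal.
\end{proof}

\begin{theorem}\label{notiling}
If $\tau$ admits no tiling of the plane, then $P$ has indirect width $1$.
\end{theorem}
\begin{proof}
Let $\Delta=\{z\}\cup E\cup V$. The program $Q$ has the alphabet $\Delta\cup\Phi\cup\{\fl{alive},\fl{over}\}$. For an interpretation $X$ of this alphabet, put $k(X)=(X\cap\Delta)\cup M(X)$, where
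\[
M(X)=\begin{cases}
C&\text{if }\fl{over}\in X,\\
\mu(X\cap V,X\cap\Phi)&\text{if }\fl{over}\notin X\text{ and }\fl{alive}\in X,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
By Proposition~\ref{proper}(3), $k$ is monotone. It also preserves $\bot$ and $\top$.

The atoms of $\Delta$ have the same rules in $Q$ as in $P$. To describe the others, write $S=X\cap V$, $F=X\cap\Phi$ and $a=E\setminus Y$. The flags in $U_Q(X,Y)$ are to be those of $(S,F)\cdot a$, and
\begin{align*}
\fl{alive}\in U_Q(X,Y)&\quad\text{iff}\quad\delta(S,M(X\setminus\{\fl{over}\}),a)\neq\emptyset,\\
\fl{over}\in U_Q(X,Y)&\quad\text{iff}\quad\delta(S,M(X),a)=C.
\end{align*}
Each of these conditions is monotone in $X$ and $a$. Its positive disjunctive normal form therefore gives a set of rules, in which $e\in a$ is written as $\lnot e$. In the order $z,e^1,\dots,e^r,V,\Phi,\fl{alive},\fl{over}$, every atom depends only on itself and on earlier atoms. So $Q$ has width $1$.

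We show that $k(U_Q(X,Y))=U_P(k(X),k(Y))$. On $\Delta$, this is immediate. Let $X'=U_Q(X,Y)$ and $M'=\delta(S,M(X),a)$; we need $M(X')=M'$. If $M'=C$, then $\fl{over}\in X'$ and we are done. Otherwise, $\fl{over}\notin X'$, and $\fl{over}\notin X$ by Proposition~\ref{delta}(1). Hence $\fl{alive}\in X'$ iff $M'\neq\emptyset$, which settles the case $M'=\emptyset$. In the remaining case, Proposition~\ref{delta}(3) shows that $a$ fits $S$ and that $M(X)\notin\{\emptyset,C\}$. So $(S,F)$ is proper. By Proposition~\ref{proper}(1), so is $(S,F)\cdot a$, and $M(X')=m(\tgt(\ld(a)))=M'$.

Every interpretation whose core is $\emptyset$ or $C$ is a value of $k$. By Propositions \ref{delta}(3) and \ref{proper}(2), so is every other value of $U_P$. Hence $\T_Q$ mimics $\T_P$.

Finally, consider a non-empty fibre $k^{-1}(X_0\cup M)$, with $X_0\subseteq\Delta$ and $M\subseteq C$. If $M=\emptyset$, its least element is $X_0$. If $M=C$, its greatest element is $X_0\cup\Phi\cup\{\fl{alive},\fl{over}\}$. Otherwise, it consists of the sets $X_0\cup F\cup\{\fl{alive}\}$ for which $(X_0\cap V,F)$ is proper. If $|X_0\cap V|=1$, the choice $F=\Phi$ gives a greatest element. If $|X_0\cap V|=2$, the choice $F=\emptyset$ gives a least element. So every non-empty fibre has a central element.
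\end{proof}

\subsection{Undecidability}

We can now combine the two cases. Our first result says that no algorithm distinguishes the programs which can be split completely from those which cannot be split any further than their dependency graph shows.

\begin{theorem}\label{mainlp}
Let $d\geq2$. Among the finite propositional normal programs of width $d$, those of indirect width $1$ are recursively inseparable from those of indirect width $d$.
\end{theorem}
\begin{proof}
Construct $P$ from $\tau$ with $b=2^{d-1}$. If $\tau$ admits no tiling, then $P$ has indirect width $1$, by Theorem~\ref{notiling}. Suppose that $\tau$ admits a periodic tiling. The strata of a program of width less than $d$ have at most $b$ elements. By the theorem of \citet{Sperner}, their antichains have at most $\binom{d-1}{\lfloor(d-1)/2\rfloor}<w$ elements. So $P$ has indirect width $d$, by Theorem~\ref{periodic}. The result now follows from Theorem~\ref{gk}.
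\end{proof}

Allowing strata which are not powersets, allowing infinitely many strata, or dropping the condition on central elements does not help.

\begin{theorem}\label{mainapprox}
Let $b\geq2$. Among the approximations over finite lattices, those with a $2$-bounded indirect splitting are recursively inseparable from those without any $b$-bounded weak splitting. In particular, the existence of a $b$-bounded indirect splitting is undecidable, and so is the existence of a $b$-bounded weak splitting.
\end{theorem}
\begin{proof}
Choose $d$ such that $w>b$, and apply Theorems \ref{gk}, \ref{periodic} and \ref{notiling}.
\end{proof}

\begin{corollary}
For no $b\geq2$ is there a computable function $f$, such that every approximation over a finite lattice $L$ which has a $b$-bounded indirect splitting has one with at most $f(|L|)$ strata.
\end{corollary}
\begin{proof}
Otherwise, exhaustive search would decide whether such a splitting exists.
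\end{proof}

Our construction also has a consequence for automata. Call a finite deterministic automaton \emph{monotone} if its states and letters are partially ordered and its transition function is monotone in both. It is a \emph{monotone cascade} if, in addition, its states form a product lattice on which every letter acts as a stratifiable operator. Such a cascade \emph{covers} a monotone automaton over the same alphabet if one of its subautomata is mapped onto that automaton by an order-preserving homomorphism.

\begin{corollary}\label{automata}
For each $b\geq2$, it is undecidable whether a monotone automaton is covered by a monotone cascade whose strata have at most $b$ elements.
\end{corollary}
\begin{proof}
Again choose $d$ with $w>b$. Take the subsets of $E$ as letters and $(S,M)\mapsto(\tgt(a),\delta(S,M,a))$ as the action of $a$. Take the values of these maps as states, and order states and letters by inclusion. If $\tau$ admits no tiling, the proof of Theorem~\ref{notiling} gives a covering cascade, with one stratum for each atom of $V\cup\Phi\cup\{\fl{alive},\fl{over}\}$. If $\tau$ admits a periodic tiling, the last paragraph of the proof of Theorem~\ref{periodic} rules out a covering cascade with strata of at most $b$ elements. Here, $O_a$ is the action of $a$, and the sets $Z_\xi$ are taken inside the subautomaton.
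\end{proof}

\subsection{Related work}\label{related}

Splitting a logic program along its dependencies goes back to \citet{LT}, and algorithms for finding splitting sets are studied by \citet{BEZ}. The algebraic theory of \citet{VGD} has since been extended and applied by, among others, \citet{BCF} and \citet{Hey}. These works provide conditions under which a semantics can be computed in parts. We are not aware of earlier work which asks for the best splitting among all mimicking operators.

The closest result is due to \citet{Kup}. He proves that it is undecidable whether a regular language over a powerset alphabet is definable in negation-free first-order logic, which is equivalent to negation-free linear temporal logic \citep{IKM}. Two ideas in our reduction come from his proof, which starts from the mortality problem for Turing machines. The first is to superimpose two computations in one word of sets. The second is to separate them by a height which is bounded only in the positive instances.

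Since positive temporal operators behave like monotone two-element strata, Kuperberg's theorem is closely related to the case $b=2$ of Corollary~\ref{automata}. Our results go beyond it in three respects. Firstly, larger strata can count and can permute their elements, which puts them outside the reach of games for first-order logic. Theorem~\ref{force} deals with arbitrary lattices of bounded size. Secondly, the gap in Theorem~\ref{mainlp} is the widest possible, for every $d$. Thirdly, an indirect splitting requires more than the definability of a language, since $k$ must be defined on the whole lattice and its fibres must have central elements. This is why our monitor has to work from arbitrary initial flags.

If the orders are ignored, an automaton is covered by a cascade of two-state identity-reset automata iff its transition monoid contains no non-trivial group \citep{KR}. The identity and the two resets are precisely the monotone maps on a two-element lattice. Corollary~\ref{automata} shows that no effective criterion can replace this one when the whole cascade must be monotone, whatever bound is placed on its strata.

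Some of our tools are adaptations of familiar ones. The linking step in Proposition~\ref{steer} is the usual argument for Goursat's lemma on subgroups of a product. The treatment of iteration in Proposition~\ref{star} resembles the use of codes with bounded synchronization delay by \citet{Sch}.

\section{Conclusion}

Mimicking allows an operator to be split further than its own lattice suggests. We have shown that the extent of this gain cannot be computed, even for the Fitting operators of finite propositional programs (Section~\ref{lp}). Already when only two atoms are mutually dependent, it is undecidable whether their mutual recursion can be removed. When it can, no computable function of the program bounds the number of strata which are needed.

Our results also indicate where an effective theory is possible. If the mimicking map is required to preserve all least upper bounds, as the map used for auto-epistemic logic does, then the smallest achievable bound on the strata can be computed (Theorem~\ref{decidable}). Our reduction uses negation to supply the letters which the core reads, and we leave open whether the indirect width of definite programs is computable.

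\end{document}
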